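# An exact sum rule for intensities inside a nonlinear wave-chaotic cavity with broken time-reversal invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the random-matrix distribution of intensities inside an open chaotic cavity changes when the medium responds to those intensities. For a cavity whose linear round trip is a Haar unitary matrix, we prove that it does not change at all, provided each steady state is counted with its index $\pm1$. This holds for every matrix size and all channel couplings. It covers arbitrary smooth intensity-dependent phase shifts, as well as arbitrary power-conserving Hamiltonian nonlinearities acting on unfed, equally damped sites. When the steady state is unique, as it is under an explicit loss condition, its intensities have exactly the linear distribution. In the GUE Heidelberg model with finitely many Kerr points the sum rule holds as $N\to\infty$, after an explicit change of variable at those points. With $M\ge2$ perfectly coupled channels and Kerr strength $\epsilon$, any choice of a state of index $+1$ then follows the linear law up to $O(\epsilon^{(M+1)/2})$, and this exponent is optimal. With time-reversal invariance the sum rule is false.

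## I. Introduction

The subject of this paper is the intensity of a monochromatic wave inside a chaotic cavity whose refractive index depends on that intensity. The cavity is fed through $M$ channels, and time-reversal invariance is fully broken.

For a linear medium the problem was solved by Fyodorov and Safonova [1] within the Heidelberg approach, which is reviewed in [2]. They obtained the joint density $\mathcal P_M^{(L)}$ of the intensities at $L$ interior points for arbitrary couplings. For perfect coupling and incoming flux $\mathcal I$ it reads

$$
\mathcal P_M^{(L)}(I_1,\dots,I_L)=\frac{(M+L)!}{M!}\,\frac{\mathcal I^{M+1}}{(\mathcal I+I_1+\dots+I_L)^{M+L+1}}. \tag{1}
$$

The one-point density thus decays only as $I^{-(M+2)}$. However weak the drive, some realizations contain intensities high enough to detune the resonance that produced them. This raises a question that seems not to have been considered: what remains of the intensity law once the field acts back on the cavity?

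Earlier work suggests that little should remain. Spivak and Zyuzin [3] argued that a nonlinear disordered medium has exponentially many steady states, and such states were counted in a related Gaussian model in [4]. Speckle patterns can become unstable [5], and narrow resonances make nonlinear networks multistable at low power [6]. Scattering statistics of nonlinear chaotic systems were measured and modelled in [7,8], where [8] reduces a single Kerr defect to a cubic equation. With time-reversal invariance, nonlinearity reduces coherent backscattering and can even invert it [9,10]. We know of no exact result for the intensity distribution.

We show that with broken time-reversal invariance the whole joint distribution is protected by a sum rule. It is classical that the total number of solutions, counted with signs, is a topological invariant [11]. The new statement is that the mean signed count is also invariant within every prescribed range of intensities. This does not follow from degree theory, and it fails in the orthogonal class.

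The proof starts from the Kac–Rice method in its double-fibration form [12]. We pass to the Heidelberg model using Brouwer's Lorentzian ensemble [13] and the limit theorem of [14].

## II. Formulation of the problem and the main results

### A. The sum rule

We first describe the cavity by its round trip, combining Ikeda's nonlinear resonator [15] with the discrete-time scattering model of [16]. There are $n$ sites, with amplitudes $z_j$ and intensities $J_j=|z_j|^2$. Site $j$ meets an external channel at a mirror with reflection amplitude $\rho_j\in[-1,1]$. Thus $\rho_j=0$ is perfect coupling, $|\rho_j|=1$ is a closed interior point, and an unfed channel models absorption.

Put $R=\operatorname{diag}(\rho_j)$ and $T=(1-R^2)^{1/2}$. The incoming vector $a\ne0$ vanishes at closed sites, and $\mathcal I=|a|^2$. A steady state is a solution of

$$
z=\Phi(Ux),\qquad x=Rz+Ta, \tag{2}
$$

and its outgoing wave is $b=Tz-Ra$. The matrix $U$ is Haar distributed on $\mathrm U(n)$, and $\langle\cdot\rangle$ denotes the ensemble average. The nonlinear map $\Phi$ is of either of two kinds.

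* **(P) Phase shifts.** Here $\Phi(z)_j=e^{i\phi_j(J_1,\dots,J_n)}z_j$, with arbitrary smooth real functions $\phi_j$. This includes Kerr, saturable and nonlocal responses, as well as engineered feedback.
* **(H) Hamiltonian mixing.** Here $\Phi$ acts only on a set $\Lambda$ of sites with $a_j=0$ and a common value of $\rho_j$. On $\mathbb C^\Lambda$ it is a norm-preserving symplectic diffeomorphism. An example is the flow of a discrete nonlinear Schrödinger equation with any four-wave mixing term.

The *index* of a steady state is the sign of the real determinant $\det_{\mathbb R}(1-D\Phi\,UR)$. The state is *degenerate* if this determinant vanishes. Linearly stable states have index $+1$.

Let $\mu_\pm(B)$ be the mean number of steady states of index $\pm1$ whose intensities $(J_1,\dots,J_n,|b_1|^2,\dots,|b_n|^2)$ lie in a Borel set $B$. Let $\mu_0$ be the probability law of the same vector in the linear cavity, where $\Phi$ is the identity.

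**Theorem 1.** *Let $\Phi$ be of type (P) or (H). Almost surely no steady state is degenerate, and*

$$
\mu_+=\mu_0+\mu_- . \tag{3}
$$

Write $m_-$ for the total mass of $\mu_-$, which is the mean number of states of negative index.

**Corollary.** *If the steady state is almost surely unique, its intensities have exactly the law $\mu_0$. More generally, if a measurable rule selects a state of index $+1$ for almost every $U$, the law $\mathcal Q$ of its intensities satisfies*

$$
\sup_B|\mathcal Q(B)-\mu_0(B)|\le m_- . \tag{4}
$$

Indeed, uniqueness and (3) give $1+2m_-=1$. For (4), use $\mathcal Q\le\mu_+$ on $B$ and on its complement.

**Remark 1.** Uniqueness does not require small phase shifts. Suppose that $\rho=\max_j|\rho_j|$ lies in $(0,1)$, that each $\phi_j$ depends only on $J_j$, and that

$$
|J\phi_j'(J)|<\frac{1-\rho^2}{2\rho}\qquad\text{for }0\le J\le\frac{|Ta|^2}{(1-\rho)^2}. \tag{5}
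$$

The ball $|z|\le|Ta|/(1-\rho)$ contains all steady states and is mapped into itself by the round trip. Each block of $D\Phi$ has norm $|t|+\sqrt{1+t^2}$, with $t=J\phi_j'(J)$, so (5) makes the round trip a contraction there.

For example, $\phi_j=\kappa\ln(1+J_j)$ with $|\kappa|<(1-\rho^2)/2\rho$ satisfies (5) at every power. Its phase shifts are unbounded, yet the intensity distribution is exactly that of the linear cavity.

**Remark 2.** The theorem covers every function of the intensities, including the transmitted powers and the maximal intensity studied in [1]. It makes no claim about the outgoing phases. By (4), no refractive feedback can suppress hot spots, or alter their statistics in any way, without creating unstable steady states.

### B. The Heidelberg model with Kerr points

We now take the model of [1] at the band centre. Let $H$ be an $N\times N$ GUE matrix with limiting spectrum $[-2,2]$. Let $W$ have columns $\sqrt{\gamma_c}\,e_c$, with $\gamma_c>0$ and $c=1,\dots,M$. Mark $L$ further sites $r$ and give them real Kerr constants $\chi_r$, where $\chi_r=0$ describes a pure observation point. The field solves

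$$
(-H-V+iWW^\dagger)\,u=Wa,\qquad V_r=\chi_rI_r,\quad I_r=|u_r|^2, \tag{6}
$$

where $V$ is diagonal and vanishes at unmarked sites.

The index is now the sign of the real Jacobian of the left-hand side. It is $+1$ for linearly stable states of $i\dot u=(H+V-iWW^\dagger)u+Wa$. The appropriate variables are

$$
J_r=I_r\,(1+\chi_r^2I_r^2), \tag{7}
$$

so that $J_r=I_r$ at observation points. As above, $\mathcal P_M^{(L)}$ is the limiting law of the linear cavity with the same $a$ and $\gamma_c$.

**Theorem 2.** *Fix $M$ and $L$.*

*(a) For all couplings, all $\chi_r$ and every bounded continuous $f$,*

$$
\lim_{N\to\infty}\Big\langle\sum_{\text{steady states}}\operatorname{ind}\cdot f(J)\Big\rangle=\int f\,d\mathcal P_M^{(L)} . \tag{8}
$$

*If $H$ has instead the Lorentzian density $\propto\det(1+H^2)^{-N}$, equality holds for every $N\ge M+L$. In that case all interior points may be nonlinear.*

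*(b) Let all $\gamma_c=1$ and $0<\epsilon=\mathcal I\max_r|\chi_r|\le1/2$. For each $N$, select measurably a state of index $+1$, with values $J^*$. For every continuous $f$ with $0\le f\le1$,*

$$
\limsup_{N\to\infty}\Big|\langle f(J^*)\rangle-\int f\,d\mathcal P_M^{(L)}\Big|\le C_{M,L}\times
\begin{cases}\epsilon^{(M+1)/2},&M\ge2,\\ \epsilon\ln(1/\epsilon),&M=1.\end{cases} \tag{9}
$$

*(c) For $L=1$ the exponent $(M+1)/2$ in (b) cannot be increased. Almost surely the weakest steady state has index $+1$ and obeys*

$$
I\le12^{1/4}\,\mathcal I\,\epsilon^{-1/2}. \tag{10}
$$

**Remark 3.** An individual field changes at first order in $\epsilon$. By (9), all perturbative corrections to the law of $J^*$ of order below $(M+1)/2$ nevertheless vanish.

**Remark 4.** A single Kerr point has either one steady state or three, $J^{(1)}<J^{(2)}<J^{(3)}$, with indices $+,-,+$. By (10) the weakest state has no power-law tail at all. For a level $Y$ above its cutoff, (8) gives at perfect coupling

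$$
\lim_{N\to\infty}\operatorname{Prob}\big(\text{there are three states and }J^{(2)}\le Y<J^{(3)}\big)=(1+Y/\mathcal I)^{-(M+1)} .
$$

The tail found in [1] thus survives exactly, as the probability that $Y$ lies between the middle and upper branches.

### C. The role of time-reversal invariance

**Proposition 3.** *In (2), draw $U$ from the circular orthogonal ensemble (COE) instead. Take $a=e_3$, $\rho_1=\rho_2=\rho\in(0,1/4]$, and $\phi_j=\chi_jJ_j$ with $|\chi_j|\le1$ for $j=1,2$. Set all other $\rho_j$ and $\phi_j$ to zero. Then the steady state is unique, and $\langle|b_3|^2\rangle$ is affine in each of $\chi_1,\chi_2$. The coefficient of $\chi_1\chi_2$ is $c_n\rho^4+O(\rho^5)$, where $n^5c_n\to-8$ as $n\to\infty$.*

The sum rule therefore fails even for a monostable cavity. The sign agrees with the loss of coherent backscattering described in [9,10]. The proof is in Appendix B.

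## III. Method and derivations of the main results

### A. Mean density of steady states

Put $y=\Phi^{-1}(z)$ and $\Psi(z)=y-Ux$. For both types of nonlinearity, $|y|=|z|$ and $\det_{\mathbb R}D\Phi=1$. Hence the steady states are the zeros of $\Psi$, and the index is the sign of $\det_{\mathbb R}D\Psi$.

Since $U$ is unitary, all zeros lie on

$$
\Sigma=\{h=0\},\qquad h=|y|^2-|x|^2=|b|^2-\mathcal I .
$$

This smooth hypersurface does not depend on $\Phi$ and does not contain the origin. On it we write $s=|x|^2=|y|^2=|z|^2$. For $z\in\Sigma$, let $\langle\cdot\rangle_z$ be the uniform average over the coset $\{U:Ux=y\}$. We also write $X_\pm=\max(\pm X,0)$.

**Lemma 1.** *Almost surely no steady state is degenerate. For Borel $f\ge0$,*

$$
\Big\langle\sum_{\operatorname{ind}=\pm1}f(z)\Big\rangle=\frac{(n-1)!}{\pi^n}\int d^{2n}z\;\delta(h)\,s^{1-n}f(z)\,\big\langle(\det\nolimits_{\mathbb R}D\Psi)_\pm\big\rangle_z . \tag{11}
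$$

*Proof.* The pairs $(z,U)$ with $\Psi=0$ form a bundle over $\Sigma$ with fibre $\mathrm U(n-1)$. This is a manifold of dimension $n^2$, and we apply the area formula to its projection onto $\mathrm U(n)$.

For fixed $x$, Haar measure factorizes into the uniform law of $Ux$ on a sphere of area $2\pi^ns^{n-1/2}/(n-1)!$ and the uniform law on the coset. Motion along the fibre sweeps out the coset. A displacement $dz$ tangent to $\Sigma$ forces

$$
dU\,x=dy-U\,dx=D\Psi\,dz .
$$

The Jacobian of the projection is therefore $|\det(D\Psi|_{T\Sigma})|$ divided by the area of the sphere. Since $dh=2\operatorname{Re}(y^\dagger D\Psi\,dz)$, we have

$$
|\det\nolimits_{\mathbb R}D\Psi|=|\det(D\Psi|_{T\Sigma})|\,\frac{|\nabla h|}{2\sqrt s}.
$$

This gives (11). It also shows that the degenerate states are the critical points of the projection, so Sard's theorem excludes them almost surely. ∎

### B. Averaging the Jacobian

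Introduce on $\Sigma$ the one-forms

$$
\alpha_x=s^{-1}\operatorname{Im}(x^\dagger dx),\qquad \alpha_y=s^{-1}\operatorname{Im}(y^\dagger dy),
$$

and orient $\Sigma$ as the boundary of $\{h<0\}$.

**Lemma 2.** *For bounded Borel $f$ of bounded support, $\big\langle\sum\operatorname{ind}\cdot f(z)\big\rangle=\int_\Sigma f\,\Omega$, where*

$$
\Omega=\frac1{(2\pi)^n}\,(\alpha_y-\alpha_x)\wedge\sum_{k=0}^{n-1}(d\alpha_x)^k\wedge(d\alpha_y)^{n-1-k}. \tag{12}
$$

This is the Chern–Simons transgression form [17] of the two connections $\alpha_x$ and $\alpha_y$.

*Proof.* The form $\det_{\mathbb R}D\Psi\;d^{2n}z$ is the pullback of the volume form by $dy-U\,dx$. Split this vector-valued form along $y$ and $y^\perp$.

Its component along $y$ is $(y^\dagger dy-x^\dagger dx)/\sqrt s$ for every $U$ in the coset. The wedge product of the real and imaginary parts of this component is $\tfrac12\,dh\wedge(\alpha_y-\alpha_x)$. Because of the factor $dh$, all remaining forms may be restricted to $\Sigma$.

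The transverse component is $\eta-U_\perp\xi$. Here $\xi$ and $\eta$ are the projections of $dx$ and $dy$ onto $x^\perp$ and $y^\perp$, written in orthonormal bases, and $U_\perp$ is Haar distributed on $\mathrm U(m)$ with $m=n-1$. Put $\omega_\xi=\frac i2\sum_j\xi_j\wedge\bar\xi_j$, and similarly for $\eta$.

Expand $\bigwedge_j(\eta-U_\perp\xi)_j$ in minors of $U_\perp$. By Schur orthogonality distinct minors are orthogonal, and a minor of order $k$ has mean square modulus $\binom mk^{-1}$. The mean transverse volume form is therefore

$$
\sum_{k=0}^m\binom mk^{-1}\frac{\omega_\xi^k}{k!}\wedge\frac{\omega_\eta^{m-k}}{(m-k)!}=\frac1{m!}\sum_{k=0}^m\omega_\xi^k\wedge\omega_\eta^{m-k}.
$$

Differentiating the definitions of $\alpha_x$ and $\alpha_y$ gives $\omega_\xi=\frac s2\,d\alpha_x$ and $\omega_\eta=\frac s2\,d\alpha_y$. Substituting into the difference of the two formulas (11) yields (12). ∎

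### C. Cancellation of the nonlinearity

The nonlinearity enters (12) only through

$$
\alpha_y=\alpha_z-\beta,\qquad \alpha_z=s^{-1}\operatorname{Im}(z^\dagger dz),
$$

where this equation defines $\beta$. Let $\Omega_p$ be the part of $\Omega$ of degree $p$ in $(\beta,d\beta)$. Then $\Omega_0$ describes the linear cavity, which almost surely has one steady state, of index $+1$.

We show that $\Omega_p=0$ for $p\ge2$, and that $\Omega_1$ integrates to zero against functions of the intensities. Conjugating $U$ by a diagonal unitary matrix, we may assume that $a$ is real.

*Type (P).* Write $z_j=\sqrt{J_j}\,e^{i\theta_j}$, which is valid off a null subset of $\Sigma$. Then

$$
s\,\alpha_z=\sum_jJ_j\,d\theta_j,\qquad s\,\alpha_x=\sum_j\rho_j^2J_j\,d\theta_j+d\operatorname{Im}(a^\dagger TRz),\qquad s\,\beta=\sum_jJ_j\,d\phi_j .
$$

Let $\mathcal J$ be the ideal of forms generated by $dJ_1,\dots,dJ_n$. Since $s=\sum_jJ_j$, these formulas show that

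$$
d\alpha_x,\ d\alpha_z,\ \beta\in\mathcal J,\qquad d\beta\in\mathcal J^2 .
$$

Each of the $n-1$ two-form factors in (12) thus supplies one power of $\mathcal J$, and each occurrence of $\beta$ or $d\beta$ supplies one more. Hence $\Omega_p\in\mathcal J^{\,n-1+p}$. As $\mathcal J^{\,n+1}=0$, we obtain $\Omega_p=0$ for all $p\ge2$.

The substitution $(z,U,\phi)\mapsto(\bar z,\bar U,-\phi)$ preserves (2), the index and Haar measure. Since $\Omega_1$ is linear in $\phi$, its density with respect to area on $\Sigma$ is odd under $z\mapsto\bar z$. All $J_j$ and $|b_j|^2$ are even under this map. So $\Omega_1$ integrates to zero against bounded functions of the intensities with bounded support.

*Type (H).* Write $z=(z',z'')$ with $z'\in\mathbb C^\Lambda$. Since $\Phi$ is symplectic, $s\beta$ is the restriction of a closed form on $\mathbb C^\Lambda$. Thus $s\beta=dK$ for a function $K(z')$. Both $\beta$ and $d\beta=-s^{-2}ds\wedge dK$ contain the factor $dK$, so again $\Omega_p=0$ for $p\ge2$.

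At each point, the density of $\Omega_1$ is a linear functional of the covector $dK$. Unitary maps of $\mathbb C^\Lambda$ preserve $\Sigma$, $s$, $\alpha_x$ and $\alpha_z$. The one that fixes $z'$ and reverses its orthogonal complement shows that this functional involves only the derivatives of $K$ along $z'$ and $iz'$.

The derivative along $iz'$ vanishes. Indeed, a symplectic map preserving $|z'|^2$ commutes with the phase rotation that $|z'|^2$ generates, so this derivative equals $|z'|^2-|y'|^2=0$. The density of $\Omega_1$ is consequently

$$
(\partial_{\rm rad}K)(z')\;w(|z'|,z''),
$$

with a function $w$ that does not depend on $\Phi$.

To determine the parity of $w$, take $\phi_j=|z'|^2$ for $j\in\Lambda$ and $\phi_j=0$ otherwise. This map is of both types and has $K=|z'|^4/2$. By the case already proved, $w$ is odd under $z''\mapsto\bar z''$. The intensities are even under this map, so $\Omega_1$ again integrates to zero.

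We have shown that $\mu_+(B)-\mu_-(B)=\mu_0(B)$ for bounded $B$, on which both measures are finite by (11). Monotone convergence gives (3) and completes the proof of Theorem 1. ∎

### D. Reduction of the Heidelberg model

Put $n=M+L$ and eliminate the unmarked interior sites from (6). The result is

$$
H'u=v,\qquad v=(-V+iWW^\dagger)u-Wa,\qquad u\in\mathbb C^n,
$$

where $(H')^{-1}$ is the $n\times n$ corner of $H^{-1}$. The elimination multiplies the real Jacobian by the squared modulus of a determinant, so it preserves indices.

We use two published facts.

1. The Cayley transform of a Lorentzian matrix is Haar unitary, and inverses and corners of Lorentzian matrices are Lorentzian [13].
2. For the GUE normalized as above, a fixed corner of $H^{-1}$ converges in law to a Lorentzian matrix [14].

Thus $U=(1-iH')(1+iH')^{-1}$ is Haar distributed in the Lorentzian case, and converges to that law for the GUE.

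Set $x=u+iv$ and $y=u-iv$. Then

$$
y-Ux=2i(1+iH')^{-1}(H'u-v).
$$

At a channel site and at a marked point, respectively,

$$
x_c=\rho_cy_c+\sqrt{1-\rho_c^2}\,(-ia_c),\quad \rho_c=\frac{1-\gamma_c}{1+\gamma_c};\qquad x_r=(1-iV_r)u_r=e^{-2i\arctan V_r}\,y_r .
$$

Define $z_c=y_c$ and $z_r=x_r$. The map $u\mapsto z$ is an orientation-preserving diffeomorphism, and $|z_r|^2$ is the variable (7). We have obtained (2), with the same indices, for the data $\rho_r=1$, incoming vector $-ia$, and the type (P) phases $\phi_r(J_r)=-2\arctan V_r$. Theorem 1 proves the Lorentzian part of Theorem 2(a).

For the GUE, consider $\sum_{\operatorname{ind}=\pm1}f(J)$ as a function of $H'$. By Bézout's theorem it is bounded by $9^L\sup|f|$.

For almost every $H'$ the remaining linear sites can also be eliminated. The equations then give $|\chi_r||u_r|^3\le C(1+\max_{r'}|u_{r'}|)$, so the solutions are bounded locally uniformly in $H'$. By Lemma 1 they are also nondegenerate for almost every $H'$. The implicit function theorem therefore shows that both sums are continuous almost everywhere.

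Weak convergence now gives

$$
\Big\langle\sum_{\operatorname{ind}=\pm1}f(J)\Big\rangle\longrightarrow\int f\,d\mu_\pm . \tag{13}
$$

The case where all $\chi_r=0$ identifies the relevant marginal of $\mu_0$ with $\mathcal P_M^{(L)}$. Together with (3), this proves (8). ∎

### E. States of negative index at perfect coupling

Let all $\gamma_c=1$, and absorb the factor $-i$ into $a$. Then $z=(b,z')$, $x=(a,z')$, $y=(b,y')$ and $s=\mathcal I+\sum_rJ_r$. The Jacobian is block triangular and equals $\det_{\mathbb R}(Dy'-A)$, where $A$ is the $L\times L$ interior block of $U$.

After multiplying rows and columns by phases, we may take $z'=y'=q$ with $q_r=\sqrt{J_r}$. In this gauge

$$
Dy'=1-2i\,t\operatorname{Re},\qquad t=\operatorname{diag}(t_r),\quad t_r=J_r\phi_r'(J_r)=-\frac{2V_r}{1+3V_r^2}.
$$

On the coset, $U=yx^\dagger/s+U_\perp$. The projections of the interior basis vectors onto $x^\perp$, and likewise onto $y^\perp$, have Gram matrix $\Pi^2=1-qq^{\mathsf T}/s$. Polar decomposition gives

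$$
A=qq^{\mathsf T}/s+\Pi U'\Pi,
$$

where $\Pi>0$ and $U'$ is an $L\times L$ corner of a Haar matrix in $\mathrm U(n-1)$.

The matrix $\Pi$ is real and $\det\Pi^2=\mathcal I/s$. The Jacobian therefore equals $(\mathcal I/s)^2\Delta$, where

$$
\Delta=\det\nolimits_{\mathbb R}(1-U'-2i\,\tau\operatorname{Re}),\qquad \tau=\Pi^{-1}t\,\Pi^{-1}.
$$

Integrating (11) over $b$ and over the phases of $z'$, we find

$$
\frac{d\mu_\pm}{dJ_1\cdots dJ_L}=\frac{(n-1)!}{(M-1)!}\,\frac{\mathcal I^{M+1}}{s^{\,n+1}}\,\langle\Delta_\pm\rangle . \tag{14}
$$

As a check, for $t=0$ the orthogonality of minors gives $\langle\Delta\rangle=\sum_k\binom Lk\big/\binom{n-1}k=n/M$, and (14) reproduces (1).

*Proof of Theorem 2(b).* Rescale so that $\mathcal I=1$. Put $\sigma=s\|t\|$, so that $\|\tau\|\le\sigma$. Since $|t_r|\le\min(2\epsilon J_r,1)$, we have $\sigma\le\min(2\epsilon s^2,s)$. Appendix A proves that

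$$
\langle\Delta_-\rangle\le C\min(\sigma^{M+2},\sigma). \tag{15}
$$

Integrating (14) over the simplex of fixed $s$ then gives

$$
m_-\le C\int_1^\infty\frac{ds}{s^{M+2}}\,\min\big\{(\epsilon s^2)^{M+2},\ \epsilon s^2,\ s\big\}.
$$

Split the integral at $s=\epsilon^{-1/2}$ and $s=\epsilon^{-1}$. It is $O(\epsilon^{(M+1)/2})$ for $M\ge2$ and $O(\epsilon\ln(1/\epsilon))$ for $M=1$.

By (13) and (3),

$$
\limsup_{N\to\infty}\langle f(J^*)\rangle\le\int f\,d\mu_+\le\int f\,d\mu_0+m_- .
$$

Applying this also to $1-f$ proves (9). ∎

*Proof of Theorem 2(c).* Let $u^0$ be the linear field at the marked point. Let $G=g_1-ig_2$ be the corresponding diagonal entry of $\mathcal G=(-H+iWW^\dagger)^{-1}$. From $\operatorname{Im}\mathcal G=-\mathcal GWW^\dagger\mathcal G^\dagger$ and the Cauchy–Schwarz inequality, $|u^0|^2\le\mathcal Ig_2$. Almost surely $g_2>0$.

Equation (6) reduces to $u(1-\chi G|u|^2)=u^0$. For $\nu=|\chi|I$ this gives

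$$
\nu\big[(1\mp\nu g_1)^2+\nu^2g_2^2\big]=|\chi||u^0|^2\le\epsilon g_2, \tag{16}
$$

where the sign is determined by that of $\chi$. The index is the sign of the derivative of the left-hand side, so it is $+1$ at the smallest root.

Every root satisfies $\nu^3\le\epsilon/g_2$. Moreover, $|1\mp\nu g_1|\ge1/2$ for at least one of the values $\nu=4\epsilon g_2$ and $\nu=12\epsilon g_2$. At that value the left-hand side of (16) is at least $\epsilon g_2$, so the smallest root is at most $12\epsilon g_2$. Multiplying the two bounds gives $\nu^4\le12\epsilon^2$, which is (10).

For $\epsilon\le1/2$ the weakest state therefore has $J<6\,\mathcal I\epsilon^{-1/2}$. The law (1) assigns probability $(1+6\epsilon^{-1/2})^{-(M+1)}$ to larger values, and this is of order $\epsilon^{(M+1)/2}$. ∎

## IV. Conclusion

With broken time-reversal invariance, the intensity law of the linear chaotic cavity is also an exact law of the nonlinear one, for both classes of nonlinearity considered here. It is the distribution of the steady state when that state is unique, and the index-weighted distribution otherwise. In the Heidelberg model at perfect coupling we have also found the order in the Kerr strength at which multistability can first spoil the unweighted law.

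Two questions remain open. The sum rule does not identify which states of index $+1$ are dynamically stable, so it does not determine the observed statistics deep in the multistable regime. Also, a nonlinearity filling the whole cavity is covered here for the circular and Lorentzian ensembles, whereas for the GUE we have treated only a fixed number of nonlinear points.

## Appendix A: Proof of the bound (15)

Constants below depend only on $M$ and $L$.

*Large $\sigma$.* The real matrix defining $\Delta$ is a bounded matrix plus $-2\tau$ placed in one $L\times L$ block. Hence $\Delta$ is a linear combination of minors of $\tau$ with bounded coefficients. The eigenvalues of $\Pi^{-1}$ are $\sqrt s,1,\dots,1$, so a minor of order $k\ge1$ is at most $s\|t\|^k\le\sigma$ in modulus. Thus $|\Delta|\le C(1+\sigma)$, which proves (15) for $\sigma\ge1$.

*Small $\sigma$.* Let $\sigma\le1$, and let $\lambda$ be the smallest singular value of $1-U'$. If $\lambda>2\sigma$, the determinant does not vanish as $\tau$ is scaled down to zero, so $\Delta>0$.

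If $\lambda\le2\sigma$, then $1-U'$, regarded as a real map, has two singular values at most $2\sigma$. The perturbed map has two singular values at most $4\sigma$, and all its singular values are at most $4$. Hence $|\Delta|\le C\sigma^2$. It remains to show that

$$
\operatorname{Prob}(\lambda\le\kappa)\le C\kappa^M .
$$

If $\lambda\le\kappa$, some entry of $(1-U')^{-1}$ has modulus at least $1/(L\kappa)$. By polarization, $|e^\dagger(1-U')^{-1}e|\ge1/(2L\kappa)$ for one of finitely many fixed unit vectors $e$. By invariance we may take $e$ to be a basis vector.

Partition the Haar matrix $\mathcal U\in\mathrm U(n-1)$ so that block 2 consists of the other $L-1$ interior directions. The Schur complement formula gives

$$
e^\dagger(1-U')^{-1}e=\frac1{1-\tilde u},
$$

where $\tilde u$ is a diagonal entry of $\mathcal U_{11}+\mathcal U_{12}(1-\mathcal U_{22})^{-1}\mathcal U_{21}$. This $M\times M$ matrix is unitary. Its law is invariant under left multiplication, so it is Haar distributed.

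Therefore $\tilde u$ has density proportional to $(1-|\tilde u|^2)^{M-2}$ on the unit disc for $M\ge2$, and is uniform on the circle for $M=1$. In both cases $\operatorname{Prob}(|1-\tilde u|\le2L\kappa)\le C\kappa^M$. ∎

## Appendix B: Proof of Proposition 3

Condition (5) holds, so the steady state is unique for every $U$.

The COE is invariant under $U\mapsto\Theta U\Theta$, where $\Theta=\operatorname{diag}(e^{i\theta_1/2},e^{i\theta_2/2},1,\dots,1)$. For the intensities, this is equivalent to adding the constant $\theta_j$ to $\phi_j$.

Let $J_1$, $J_2$ and $F=|b_3|^2$ now denote the intensities of the linear cavity with fixed phase shifts $\psi_1,\psi_2$. This linear field is the nonlinear steady state precisely when $\theta_j=\psi_j-\chi_jJ_j(\psi)$. By uniqueness, $\psi\mapsto\theta$ is a bijection of the torus, and it has degree one. Averaging over $\theta$ and changing variables gives

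$$
\langle|b_3|^2\rangle=\Big\langle\int\frac{d^2\psi}{4\pi^2}\,F\,\det\big(\delta_{jk}-\chi_j\partial_kJ_j\big)\Big\rangle .
$$

The coefficient of $\chi_1\chi_2$ is thus the mean of $F\,(\partial_1J_1\,\partial_2J_2-\partial_2J_1\,\partial_1J_2)$.

With $\zeta_j=\rho e^{i\psi_j}$, the three intensities are the squared moduli of

$$
y_k=U_{k3}+\zeta_1U_{k1}U_{13}+\zeta_2U_{k2}U_{23}+O(\rho^2),\qquad k=1,2,3 .
$$

The $\psi$-independent part of $F$ does not contribute, because a Jacobian integrates to zero over the torus. The terms of order $\rho^3$ vanish by parity in $\psi$. The terms of order $\rho^4$ have degree ten in the entries of $U$ and $\bar U$.

As $n\to\infty$, the entries $\sqrt n\,U_{jk}$ with $j\le k\le3$ converge in moments to independent centred complex Gaussians, of unit variance off the diagonal [18]. Every term in which a diagonal entry occurs exactly once therefore drops out at order $n^{-5}$. This removes all terms containing $U_{33}$, and then all remaining terms containing $U_{11}$ or $U_{22}$. What is left comes from

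$$
F\to2\operatorname{Re}\big(\zeta_1\bar\zeta_2\,U_{13}^2\bar U_{23}^2\big),\quad
J_1\to2\operatorname{Re}\big(\zeta_2\,\bar U_{13}U_{12}U_{23}\big),\quad
J_2\to2\operatorname{Re}\big(\zeta_1\,\bar U_{23}U_{12}U_{13}\big).
$$

The average over $\psi$ is $-2\rho^4|U_{13}|^4|U_{23}|^4|U_{12}|^2$, whose mean is $-8\rho^4n^{-5}(1+o(1))$. ∎

## References

[1] Y. V. Fyodorov and E. Safonova, Phys. Rev. E **108**, 044206 (2023); arXiv:2305.12406.

[2] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[3] B. Spivak and A. Zyuzin, Phys. Rev. Lett. **84**, 1970 (2000).

[4] B. Lacroix-A-Chez-Toine and Y. V. Fyodorov, arXiv:2112.11250.

[5] S. E. Skipetrov and R. Maynard, Phys. Rev. Lett. **85**, 736 (2000).

[6] S. Gnutzmann, U. Smilansky and S. Derevyanko, Phys. Rev. A **83**, 033831 (2011).

[7] M. Zhou, E. Ott, T. M. Antonsen and S. M. Anlage, arXiv:1812.06789.

[8] C.-Z. Wang, R. Kononchuk, U. Kuhl and T. Kottos, arXiv:2212.14686.

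[9] M. Hartung, T. Wellens, C. A. Müller, K. Richter and P. Schlagheck, Phys. Rev. Lett. **101**, 020603 (2008).

[10] T. Hartmann et al., Ann. Phys. (N.Y.) **327**, 1998 (2012).

[11] G. Parisi and N. Sourlas, Nucl. Phys. B **206**, 321 (1982).

[12] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation* (Springer, 1998), Ch. 13.

[13] P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[14] Y. V. Fyodorov, B. A. Khoruzhenko and A. Nock, J. Phys. A **46**, 262001 (2013); arXiv:1304.4368.

[15] K. Ikeda, Opt. Commun. **30**, 257 (1979).

[16] Y. V. Fyodorov and H.-J. Sommers, JETP Lett. **72**, 422 (2000).

[17] S.-S. Chern and J. Simons, Ann. Math. **99**, 48 (1974).

[18] P. W. Brouwer and C. W. J. Beenakker, J. Math. Phys. **37**, 4904 (1996).
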